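\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\size}{\mathit{size}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\head}[1]{\medskip\noindent{\large\bfseries #1}:}

\title{Short Proofs for Reallocation with Minimum Completion Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reallocation problem asks how quickly given products can be moved to
their designated warehouses when storage, carry-out and carry-in are all
limited. Ishii, Kawahara, Makino and Ono proved that, for $m$ products of
uniform size and uniform transit time and $n$ warehouses, it is solvable in
$\mathrm O(mn\log m)$ time. We give a short proof of this theorem, including
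the time bound, that uses no outside result. We also reprove their capacity
augmentation theorem for arbitrary sizes and transit times, using only the
polynomial solvability of linear programs. Finally, for unlimited warehouse
capacity, we replace their approximation algorithms by greedy ones. There
the ratio drops from $6$ to $5$ in general, from $4$ to $2$ for uniform
sizes, and from $7/4$ to $3/2$ when carry-in or carry-out is also unlimited.
\end{abstract}

\section{Introduction}

\head{Problem setting}
Each of $m$ products lies in one of $n$ warehouses and has to travel to
another. A product has a size and a transit time. A warehouse has three
limits: on the total size that it stores, that it sends at one time, and
that it receives at one time. The task is to choose departure times within
these limits so that the last arrival is as early as possible.

For example, let two warehouses $u$ and $v$ have storage capacity $3$ and
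carry-out and carry-in capacity $2$. Each holds three products bound for
the other, all of size $1$ and transit time $1$. At least two departure
times are needed. The carry capacities allow us to send two products from
$u$ and one from $v$ at time $0$, and the rest at time $1$, but then $v$
holds four products at time $1$. Sending two products each way and then one
each way is feasible, and hence optimal. Thus a schedule must control three
numbers at each warehouse: the departures, the arrivals, and their
difference.

\head{Applications and related work}
Ishii, Kawahara, Makino and Ono~\cite{IKMO} introduced the problem, with
motivation from logistics and mobility services. Besides hardness results,
which we do not revisit, their paper has three principal theorems.

The first solves the case of uniform size and transit time. Its proof
treats balanced instances with unit carry capacities, removes the balance
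condition with dummy products, and removes the capacity condition by
subdividing warehouses. The resulting graph is padded to a regular bipartite
graph, to which K\H{o}nig's theorem~\cite{Konig} and the edge-coloring
algorithm of Cole, Ost and Schirra~\cite{COS} are applied. The second
theorem achieves at most the optimal completion time in general, at the
price of augmented capacities. It rests on the rounding algorithm of
Korupolu et al.~\cite{KMRT}, a sharpened analysis of its error, and the
theorem of Shmoys and Tardos~\cite{ST}. The third gives approximation
algorithms for unlimited warehouse capacity, partly from bin packing
bounds~\cite{Simchi} and partly by decomposing the augmented schedule. We
know of no other proofs of these theorems.

The tools used below are classical. Dividing a combinatorial object evenly
by rounding a scaled flow goes back to de~Werra~\cite{deWerra} and
Baranyai~\cite{Baranyai}; see also Baum and Trotter~\cite{BT}. Rounding a
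flow by canceling cycles is standard (see Kang and Payor~\cite{KP}), and
recursive halving is familiar from edge coloring~\cite{Gabow}.
Section~\ref{sec:aug} is a stripped-down form of iterative
relaxation~\cite{SL}. The idea of summing $1-x_e$ over a constraint is taken
from~\cite{KMRT}. Dropping a constraint once the surviving variables cannot
violate it by much is also a known rule; Cherniavskii et al.~\cite{Coflow}
use it, with a closely related count, for unit-size transfers. Jahanjou,
Rajaraman and Stalfa~\cite{JRS} prove a similar augmentation result for
flows on a switch. In Section~\ref{sec:nocap}, splitting items and repairing
overfull bins are standard devices of bin packing and batch scheduling
(see~\cite{Ozturk}), and the two-sided first-fit count is familiar from
weighted bipartite edge coloring~\cite{CG,FS}.

\head{Our contribution}
We regard the theorem for the uniform case as the main theorem
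of~\cite{IKMO}, and we reprove the other two as well. Our
Theorems~\ref{th:uniform}, \ref{th:aug} and~\ref{th:apx} imply the theorems
with the same numbers in~\cite{IKMO}; see Table~\ref{tab}.

The proof for the uniform case rests on one observation. The three numbers
in the example are flow values on three arcs of a single circulation, so
they can be divided evenly all at once. Repeated halving then gives a
schedule in which each warehouse is either never a net receiver or never a
net sender, and such a schedule cannot overflow a warehouse. This replaces
the dummy products, the subdivided warehouses, the padding, and both
edge-coloring theorems.

For capacity augmentation, we keep a list of possible departure times for
each product and shorten the lists until every choice from them is
acceptable. One count shows that they can always be shortened until then.
No variable is fixed to $1$, no rounding error has to be estimated
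afterwards, and both parts of the theorem have the same proof. For unlimited
warehouse capacity, linear programming is not needed at all.

\begin{table}[ht]
\centering\small
\caption{Summary of results. ``One-sided'' means that all carry-in
capacities or all carry-out capacities are infinite.}\label{tab}
\medskip
\begin{tabular}{|l|l||c|c|}\hline
storage & restriction & Ishii et al.~\cite{IKMO} & this paper\\\hline\hline
general & uniform size and transit time & exact, $\mathrm O(mn\log m)$
 & same [Th.~\ref{th:uniform}]\\
general & uniform size, one-sided & $2$-apx & same [Cor.~\ref{cor:two}]\\
general & none & capacity augmentation & same [Th.~\ref{th:aug}]\\\hline
$\infty$ & one-sided, uniform transit time & $3/2$-apx
 & same [Th.~\ref{th:apx}(i)]\\
$\infty$ & one-sided & $7/4$-apx & $3/2$-apx [Th.~\ref{th:apx}(i)]\\
$\infty$ & uniform size, one-sided & exact, $\mathrm O(n+m\log m)$
 & same [Th.~\ref{th:apx}(ii)]\\
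$\infty$ & uniform size & $4$-apx & $2$-apx [Th.~\ref{th:apx}(iii)]\\
$\infty$ & none & $6$-apx & $5$-apx [Th.~\ref{th:apx}(iv)]\\\hline
\end{tabular}
\end{table}

Section~\ref{sec:pre} fixes the model. Sections~\ref{sec:uniform},
\ref{sec:aug} and~\ref{sec:nocap} prove the three theorems and can be read
independently of one another.

\section{Preliminaries}\label{sec:pre}

We use the model of~\cite{IKMO}. There is a set $P$ of $m\ge1$ products and
a set $W$ of $n$ warehouses. Product $p$ has a source $s(p)\in W$, a sink
$t(p)\ne s(p)$, a size $\size(p)$, and an integer transit time
$\tau(p)\ge1$. Products of size $0$ can be sent at time $0$ and ignored, so
we take all sizes to be positive. Warehouse $w$ has a warehouse capacity
$c(w)$, a carry-out capacity $d^+(w)$ and a carry-in capacity $d^-(w)$.
Input numbers are rational, and capacities may be infinite. For
$Q\subseteq P$, let $\size(Q)$ be its total size, and put
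\[
Q^+(w)=\{p\in Q\mid s(p)=w\},\qquad Q^-(w)=\{p\in Q\mid t(p)=w\}.
\]
We write $[a,b]$ for the set of integers from $a$ to $b$, and
$\tmax=\max_p\tau(p)$. As in~\cite{IKMO}, every instance is assumed to
satisfy the necessary conditions
\begin{equation}\label{eq:standing}
\size(p)\le\min\{d^+(s(p)),\,d^-(t(p))\},\qquad
\size(P^\pm(w))\le c(w).
\end{equation}

A \emph{schedule} gives each product $p$ an integer departure time
$\varphi(p)\ge0$. Its \emph{completion time} is
$\max_p(\varphi(p)+\tau(p))$. A \emph{port} is a triple $v=(w,\pm,\theta)$
of a warehouse, a sign and a time; its capacity is $d(v)=d^\pm(w)$. Sending
$p$ at time $\theta$ \emph{uses} the two ports $(s(p),+,\theta)$ and
$(t(p),-,\theta+\tau(p))$. The \emph{load} of a port is the total size of
the products using it. A schedule is \emph{feasible} if
\begin{enumerate}
\item[(C1)] every port $v$ has load at most $d(v)$, and
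\item[(C2)] for every warehouse $w$ and time $\theta$,
\[
\size(\{p\in P^+(w)\mid\varphi(p)\ge\theta\})+
\size(\{p\in P^-(w)\mid\varphi(p)+\tau(p)\le\theta\})\le c(w).
\]
\end{enumerate}
The \emph{reallocation problem} asks for a feasible schedule of minimum
completion time. We denote this minimum by $\opt$, with $\opt=\infty$ if no
schedule is feasible.

If the size is uniform, we scale it to $1$ and round all capacities down to
integers; this does not affect feasibility. An instance is \emph{one-sided}
if $d^-\equiv\infty$ or $d^+\equiv\infty$. Put $\kappa=1$ for one-sided
instances and $\kappa=2$ otherwise, so that a product uses at most $\kappa$
ports of finite capacity. The two one-sided cases are equivalent by time
reversal: exchange $s$ with $t$ and $d^+$ with $d^-$, and replace a schedule
$\varphi$ of completion time $T$ by $T-\varphi-\tau$.

Let $\opt_0\le\opt$ be the minimum completion time subject to (C1) alone.
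The following lemma, used only in Sections~\ref{sec:aug}
and~\ref{sec:nocap}, keeps the number of relevant times polynomial.

\begin{lemma}\label{lem:horizon}
Some schedule satisfying {\rm(C1)} has completion time $\opt_0$ and all
departure times in $[0,2m-2]$. In particular,
$\opt_0\in[\tmax,\tmax+2m-2]$.
\end{lemma}

\begin{proof}
Each other scheduled product shares a port with $p$ for at most two values
of $\varphi(p)$. Hence some time in $[0,2m-2]$ gives $p$ both ports to
itself. Inserting the products one by one at such times shows that $\opt_0$
is finite. Now take a schedule attaining $\opt_0$, and move the products
leaving after time $2m-2$, one by one, to such times.
\end{proof}

\section{Uniform Product Size and Transit Time}\label{sec:uniform}

This section proves the main theorem.

\begin{theorem}\label{th:uniform}
If all products have the same size and the same transit time, then a
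feasible schedule of minimum completion time exists and can be found in
$\mathrm O(mn\log m)$ time.
\end{theorem}

For $Q\subseteq P$ and $w\in W$, call the three integers
\[
|Q^+(w)|,\qquad |Q^-(w)|,\qquad |Q^-(w)|-|Q^+(w)|
\]
the \emph{counts} of $Q$ at $w$. A \emph{rounding} of a real number $y$ is
$\lfloor y\rfloor$ or $\lceil y\rceil$.

\begin{lemma}\label{lem:split}
Let $Q\subseteq P$ be nonempty, and let $k=k_1+k_2\le m$ with positive
integers $k_1,k_2$. In $\mathrm O(n|Q|)$ time we can partition $Q$ into
possibly empty sets $Q_1,Q_2$ such that every count of $Q_i$ is a rounding
of $k_i/k$ times the corresponding count of $Q$.
\end{lemma}

\begin{proof}
Take a vertex $z$ and three vertices $w^-,w,w^+$ for each warehouse $w$.
For each $p\in Q$, draw an arc $s(p)^+\to t(p)^-$ with flow $1$. For each
$w$, draw the arcs
\[
w\to w^+,\qquad w^-\to w,\qquad w\to z,
\]
and let their flows be the three counts of $Q$ at $w$, in this order.
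Negative flow is allowed. Flow is conserved at every vertex; at $z$ this
holds because the third counts sum to $0$. Multiply all flows by $k_1/k$.

By conservation, no vertex meets exactly one arc of nonintegral flow. So if
such arcs exist, we can walk along them, ignoring directions and never
leaving a vertex by the arc just used, until we close a cycle. Push flow
around this cycle, adding on forward arcs and subtracting on backward arcs,
until one of its arcs first becomes integral. Repeat while a nonintegral arc
remains. Conservation is preserved, integral flows never change, and no flow
passes an integer. Thus every arc ends with a rounding of its scaled flow.

In particular, each product arc ends with flow $0$ or $1$. Let $Q_1$ consist
of the products with flow $1$. By conservation at $w^+$, $w^-$ and $w$, the
three arcs of $w$ now carry the counts of $Q_1$. This proves the assertion
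for $Q_1$, and subtraction gives it for $Q_2=Q\setminus Q_1$.

At most $2|Q|$ warehouses meet $Q$, so at most $7|Q|$ arcs start with
nonzero flow, and there are at most $7|Q|$ pushes. With adjacency lists of
the nonintegral arcs, a walk and its push take $\mathrm O(n)$ time, since
there are $3n+1$ vertices. All flows remain multiples of $1/k$ of absolute
value at most $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
Let $\size\equiv1$ and $\tau\equiv\mu$. Call $Q\subseteq P$
\emph{$k$-light} if $|Q^\pm(w)|\le k\,d^\pm(w)$ for all $w$ and both signs.
Let $\rho$ be the least positive integer for which $P$ is $\rho$-light. It
is computable in linear time, and $\rho\le m$ by~\eqref{eq:standing}.

Products that leave together arrive together, so (C1) says exactly that the
set leaving at each time is $1$-light. A feasible schedule therefore has at
least $\rho$ distinct departure times, and $\opt\ge\rho-1+\mu$.

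If we apply Lemma~\ref{lem:split} to a $k$-light set, then $Q_i$ is
$k_i$-light, because rounding cannot pass the integer $k_id^\pm(w)$.
Rounding cannot pass $0$ either, so a nonnegative count stays nonnegative
and a nonpositive count stays nonpositive. Start with $Q=P$ and $k=\rho$,
and split recursively with $k_1=\lfloor k/2\rfloor$ and
$k_2=\lceil k/2\rceil$ until $k=1$; empty sets are split trivially. We
obtain a partition of $P$ into $1$-light sets $P_0,\dots,P_{\rho-1}$ such
that, for each $w$,
\begin{equation}\label{eq:sign}
|P_i^-(w)|\le|P_i^+(w)|\ \text{ for all } i,\qquad\text{or}\qquad
|P_i^+(w)|\le|P_i^-(w)|\ \text{ for all } i.
\end{equation}

Send $P_i$ at time $i$. Then (C1) holds, and the completion time is at most
$\rho-1+\mu$. A product that has arrived by time $\theta$ left before time
$\theta$. Hence the left side of (C2) is at most
\[
\sum_{i\ge\theta}|P_i^+(w)|+\sum_{i<\theta}|P_i^-(w)|
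\ \le\ \max\{|P^+(w)|,\,|P^-(w)|\}\ \le\ c(w),
\]
by \eqref{eq:sign} and~\eqref{eq:standing}. The schedule is thus feasible
and optimal.

The recursion has $\lceil\log_2\rho\rceil$ levels of splitting. The at most
$\rho\le m$ sets on one level are disjoint, so each level takes
$\mathrm O(mn)$ time.
\end{proof}

The same schedule yields \cite[Theorem~3.5]{IKMO}.

\begin{corollary}\label{cor:two}
For one-sided instances with uniform size and arbitrary transit times, a
$2$-approximate schedule can be found in $\mathrm O(mn\log m)$ time.
\end{corollary}

\begin{proof}
Assume $d^-\equiv\infty$. The schedule above still satisfies (C1), and our
check of (C2) used only $\tau\ge1$. Its completion time is less than
$\rho+\tmax$, and both terms are at most $\opt$.
\end{proof}

We remark that the analysis in~\cite{IKMO} gives the finer estimate
$\mathrm O((m+n\rho)\log\rho)$ for its edge-coloring step, which we do not
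claim for the elementary implementation above. If speed matters, a
circulation with $M$ arcs and $N$ vertices can be rounded in
$\mathrm O(M\log N)$ time with dynamic trees~\cite[Section~4]{KP}. Using
this in Lemma~\ref{lem:split}, on the warehouses that meet $Q$, gives total
time $\mathrm O(n+m\log n\log m)$.

\section{Capacity Augmentation for General Cases}\label{sec:aug}

Now sizes and transit times are arbitrary. Deciding feasibility is then
NP-complete \cite[Theorem~6.1]{IKMO}, which is the reason for augmenting
the capacities. Let $\sigma^\pm(w)$ be the total size of the $\kappa$
largest products in $P^\pm(w)$, or of all of them if there are fewer. The
cases $\kappa=2$ and $\kappa=1$ of the next theorem give parts (i) and (ii)
of \cite[Theorem~4.1]{IKMO}.

\begin{theorem}\label{th:aug}
In polynomial time we can find a schedule of completion time at most
$\opt_0\le\opt$ that is feasible for the capacities $d^++\sigma^+$,
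$d^-+\sigma^-$ and $2c$.
\end{theorem}

The only outside fact we use is that, in polynomial time, one can find a
vertex of a polytope given by rational linear constraints or determine that
it is empty~\cite{Schrijver}.

A \emph{candidate} is a pair $e=(p,\theta)$ of a product and a departure
time. It has size $\size(p)$ and uses the two ports that $p$ uses when sent
at time $\theta$. For a finite set $E$ of candidates and a port
$v=(w,\pm,\theta)$, let $E(v)$ be the set of candidates in $E$ using $v$,
and put $\sigma(v)=\sigma^\pm(w)$. Call $v$ \emph{crowded} if
\[
\sum_{e\in E(v)}\size(e)>d(v)+\sigma(v).
\]
A port that is not crowded respects its augmented capacity whichever
candidates we choose. We therefore constrain only the crowded ports. Let
$\LP(E)$ be the polytope of all $x\in\mathbb R^E$ with $x\ge0$ and
\begin{align}
\sum_{\theta:\,(p,\theta)\in E}x_{(p,\theta)}&=1
 &&\text{for every product } p,\label{eq:assign}\\
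\sum_{e\in E(v)}\size(e)\,x_e&\le d(v)
 &&\text{for every crowded port } v.\label{eq:port}
\end{align}

\begin{lemma}\label{lem:zero}
If some port is crowded, then every vertex $x$ of $\LP(E)$ has a zero
coordinate.
\end{lemma}

\begin{proof}
Let $D\ne\emptyset$ be the set of crowded ports. For $v\in D$,
constraint~\eqref{eq:port} gives
\[
\sum_{e\in E(v)}\size(e)(1-x_e)>\sigma(v).
\]
The weights $1-x_e$ lie between $0$ and $1$. If their sum over $E(v)$ were
at most $\kappa$, the left side would be at most the sum of the $\kappa$
largest sizes in $E(v)$. That sum is at most $\sigma(v)$, since the
candidates in $E(v)$ belong to distinct products. So the weights in $E(v)$
sum to more than $\kappa$. Each candidate uses at most $\kappa$ crowded
ports, and hence, by~\eqref{eq:assign},
\[
\kappa|D|<\sum_{v\in D}\sum_{e\in E(v)}(1-x_e)
\le\kappa\sum_{e\in E}(1-x_e)=\kappa(|E|-m).
\]
Thus \eqref{eq:assign} and \eqref{eq:port} consist of $m+|D|<|E|$
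constraints. At least $|E|$ constraints are tight at a vertex, so some
constraint $x_e\ge0$ is tight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:aug}]
Let $E_T=\{(p,\theta)\mid p\in P,\ \theta\in[0,2m-2],\
\theta+\tau(p)\le T\}$. Find the least $T\in[\tmax,\tmax+2m-2]$ with
$\LP(E_T)\ne\emptyset$. By Lemma~\ref{lem:horizon}, it exists and
$T\le\opt_0$.

Start with $E=E_T$. While some port is crowded, find a vertex $x$ of
$\LP(E)$ and delete from $E$ all candidates $e$ with $x_e=0$. Deletion
creates no crowded port, so the restriction of $x$ lies in the new $\LP(E)$.
By Lemma~\ref{lem:zero}, the process stops after at most $|E_T|<2m^2$
rounds.

At the end, every product still has a candidate by~\eqref{eq:assign}. Choose
any one for each product. The resulting schedule is complete by time $T$.
It respects the augmented carry capacities because no port is crowded.
Finally, the left side of (C2) never exceeds
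$\size(P^+(w))+\size(P^-(w))\le2c(w)$.
\end{proof}

\section{Problem with Unlimited Warehouse Capacity}\label{sec:nocap}

In this section $c\equiv\infty$, so only (C1) matters and $\opt=\opt_0$.

\begin{theorem}\label{th:apx}
Suppose that $c\equiv\infty$. Then the reallocation problem is
\begin{enumerate}
\item[\rm(i)] $3/2$-approximable in polynomial time for one-sided instances;
\item[\rm(ii)] solvable in $\mathrm O(n+m\log m)$ time for one-sided
instances with uniform size;
\item[\rm(iii)] $2$-approximable in polynomial time for uniform size;
\item[\rm(iv)] $5$-approximable in polynomial time in general.
\end{enumerate}
\end{theorem}

Transit times are arbitrary in all four parts. The ratio in (i) is best
possible unless $\mathrm P=\mathrm{NP}$ \cite[Theorem~6.6]{IKMO}.

\subsection{Case of $d^-\equiv\infty$}

We prove (i). The argument is about as long as the corresponding one
in~\cite{IKMO}; the gain is the ratio, and that no bin packing bound is
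quoted.

Different sources do not interact, so assume that all products have the same
source. Let $d$ be its carry-out capacity. We may assume $d<\infty$, since
otherwise everything is sent at time $0$. Call a product \emph{large} if its
size exceeds $d/2$, and \emph{small} otherwise.

Given $T$, call $p$ \emph{eligible} at $\theta$ if $\theta+\tau(p)\le T$.
For $\theta=\min\{T-1,2m-2\}$ down to $0$, form a batch $B_\theta$ from the
unused products eligible at $\theta$ as follows. Take a largest large one,
if there is any. Then add small ones until $\size(B_\theta)>d$ or none is
left.

\begin{lemma}\label{lem:batch}
If $T=\opt$, then the batches contain all products.
\end{lemma}

\begin{proof}
A \emph{loose packing} places products at times where they are eligible,
with total size at most $d$ per time, but may cut small products into
pieces. We show that, just before $B_\theta$ is formed, the unused products
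have a loose packing in $[0,\theta]$. At $\theta=-1$ this is the assertion,
and at the start it holds by Lemma~\ref{lem:horizon}.

Delete $B_\theta$ from the packing, and let $L$ be what is left at time
$\theta$. We must move $L$ to earlier times, at all of which it is eligible.
If $L$ contains a large product, then $B_\theta$ contains another that is at
least as large. That one lay at an earlier time, since two large products
cannot share a time, and we move the large product of $L$ into its place.
If $L$ contains small pieces, then an eligible small product was not taken,
so $\size(B_\theta)>d$. At most $d-\size(L)$ of $B_\theta$ lay at time
$\theta$, so the deletion freed more than $\size(L)$ at earlier times. Hence
the small pieces, cut further if necessary, fit there too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:apx}(i)]
Take the least $T\in[\tmax,\tmax+2m-2]$ for which the batches contain all
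products. Then $T\le\opt$ by Lemmas~\ref{lem:horizon} and~\ref{lem:batch}.
Since $\size(P)\le d\cdot\opt$, the number $h$ of batches of size greater
than $d$ is at most $\opt-1$. Remove the last product from each of them,
which brings its size down to at most $d$. The removed products are small,
so we can send them, at most two at a time, in the first $\lceil h/2\rceil$
time steps. Send the rest of $B_\theta$ at time $\theta+\lceil h/2\rceil$.
The completion time is at most $T+\lceil h/2\rceil\le\frac32\opt$.
\end{proof}

\subsection{General cases}

The other three parts all use \textsc{First-Fit}: go through the products in
a prescribed order, and give each the earliest departure time that preserves
(C1). When $p$ is considered, a port $v$ of the form $(s(p),+,\theta)$ or
$(t(p),-,\theta)$ \emph{blocks} $p$ if its current load exceeds
$d(v)-\size(p)$. Each blocking port excludes at most one departure time, so
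\begin{equation}\label{eq:ff}
\varphi(p)\le\text{the number of ports that block } p.
\end{equation}
A blocking port has finite capacity, and it is nonempty
by~\eqref{eq:standing}. In particular $\varphi(p)\le2m-2$, and the algorithm
runs in polynomial time.

\begin{proof}[Proof of Theorem~\ref{th:apx}(ii) and (iii)]
Let $\size\equiv1$, so that the blocking ports are the full ones. Order the
products by nonincreasing transit time. Fix $p$ and put $a=\opt-\tau(p)$. In
an optimal schedule, $p$ and its predecessors all leave during $[0,a]$ and
arrive during $[\tau(p),\tau(p)+a]$. So fewer than $(a+1)d^+(s(p))$
predecessors have source $s(p)$, and they fill at most $a$ of its carry-out
ports. Likewise at most $a$ carry-in ports of $t(p)$ are full.
By~\eqref{eq:ff},
\[
\varphi(p)+\tau(p)\le\kappa a+\tau(p)\le\kappa\cdot\opt .
\]
This gives both guarantees. If $d^-\equiv\infty$, the algorithm simply sends
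the $j$th product of $P^+(w)$ at time $\lfloor(j-1)/d^+(w)\rfloor$, which
takes $\mathrm O(n+m\log m)$ time including the sorting.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:apx}(iv)]
Order the products by nonincreasing size. A port $v$ blocking $p$ contains a
predecessor of $p$. Its load is thus at least $\size(p)$ and greater than
$d(v)-\size(p)$, and hence greater than $d(v)/2$. An optimal schedule shows
that $\size(P^\pm(w))\le\opt\cdot d^\pm(w)$ for all $w$. Therefore fewer
than $2\,\opt$ ports block $p$ at its source, and fewer than $2\,\opt$ at
its sink. By~\eqref{eq:ff},
$\varphi(p)+\tau(p)<4\,\opt+\tau(p)\le5\,\opt$.
\end{proof}

\end{document}
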